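# Kernel regression, minimax rates and a single target: individual lower bounds for arbitrary spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard and Mücke identified the minimax rate of kernel regression over a source class when the eigenvalue ratios $\mu_{2j}/\mu_j$ stay between two constants. The hard targets in their lower bound change with the sample size. We determine what remains of this bound in $L^2$ when the target is fixed, for every eigenvalue sequence and with exact constants. A single target forces their rate infinitely often if and only if their lower eigenvalue condition fails. It forces the rate at all large sample sizes if and only if $\sum_j\mu_{Cj}/(j\mu_j)<\infty$ for some $C$ and the decay is at most exponential. Under their eigenvalue conditions, a series test characterizes all rates that a single target can force.

## 1. Introduction and motivation

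### 1.1. Kernel regression

Consider estimating a regression function $f$ from $n$ independent observations, when $f$ satisfies a source condition relative to a kernel covariance operator with eigenvalues $\mu_1\ge\mu_2\ge\dots$ Blanchard and Mücke [4] replace the customary assumption $\mu_j\asymp j^{-b}$ by bounds on $\mu_{2j}/\mu_j$. They define a rate $a_n$ from the eigenvalue counting function, show that spectral regularization attains it, and prove that for some $\tau>0$

$$\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{\mathbb P}\ \mathbb P\big(\|\hat f_n-f\|>\tau a_n\big)>0. \tag{1.1}$$

In (1.1) a new target is chosen for each $n$. A learning curve, however, describes one distribution as $n$ grows. We ask how far $a_n$ can be improved along a learning curve, that is, what happens when the supremum in (1.1) is moved outside the limit.

### 1.2. Individual rates in classical nonparametrics

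Lower bounds for a fixed distribution are called *individual*; see Birgé [3] and Antos, Györfi and Kohler [1]. For Sobolev ellipsoids, Brown, Low and Zhao [6] showed that the risk can be of smaller order than the minimax risk at every point, though not by any prescribed factor tending to zero. Barron and Hengartner [2] study the size of sets of superefficiency. Analytic classes are known to behave more like parametric models [9]. Individual lower bounds usually concern a limit superior, so they assert that the error is large for infinitely many $n$.

### 1.3. Individual rates in a distribution-free context

The closest result for kernels is due to Caponnetto and De Vito [7, Theorem 3]. It assumes polynomial decay, concerns infinitely many $n$, and loses an arbitrarily small power of $n$. Upper bounds for exponential decay appear in [8]. Recent results for a fixed problem, such as the error curves of [12] and the comparison of filters in [10], concern particular families of algorithms. We know of no earlier characterization covering all estimators and all spectra.

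### 1.4. Contributions: one target, any spectrum

Call a lower bound *recurrent* if a single target forces it infinitely often, and *persistent* if a single target forces it for all large $n$.

- In $L^2$, the best recurrent multiple of $a_n^2$ is $0$ under the lower eigenvalue condition of [4], and $1$ in every other case.
- We compute the best persistent multiple for every spectrum. For $\mu_j\asymp\rho^j$ and source exponent $r$, it equals $\rho^{4r+2}$.
- Under the conditions of [4], we characterize all recurrent and persistent rates, in each norm between $L^2$ and the kernel norm.

## 2. Setting

**(1) Kernel.** Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The marginal $\nu$ of $X$ is fixed. Its covariance operator $B$ has infinitely many positive eigenvalues $\mu_j$, listed in nonincreasing order. We normalize the eigenfunctions $e_j$ in $L^2(\nu)$. Then $\sum_j\mu_je_j(x)^2\le1$ and $\mu_j\le1/j$.

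**(2) Model.** Fix $r,R,\sigma>0$ and $M\ge\sigma$, and put $p=2r+1$. The source class is

$$\Omega(r,R)=\{B^rg:\|g\|_{\mathcal H}\le R\}=\Big\{\sum_j\theta_je_j:\ \sum_j\theta_j^2\mu_j^{-p}\le R^2\Big\}.$$

The model $\mathcal M$ consists of the laws $\mathbb P$ of i.i.d. sequences $(X_i,Y_i)$ with $X_i\sim\nu$ and $Y_i=f(X_i)+\varepsilon_i$, where $f\in\Omega(r,R)$. The noise satisfies $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[|\varepsilon|^l\mid X]\le\frac12l!\,\sigma^2M^{l-2}$ for integers $l\ge2$. This includes $N(0,\sigma^2)$ noise.

**(3) Loss and rates.** For $s\in[0,\frac12]$, write $\|f\|_s=\|B^sf\|_{\mathcal H}$ and $\ell_n=\|\hat f_n-f\|_s^2$. The case $s=\frac12$ is the $L^2(\nu)$ norm. With $\mathcal F(t)=\#\{j:\mu_j\ge t\}$, the rates of [4] are

$$a_{n,s}=R\lambda_n^{r+s},\qquad \lambda_n=\max\Big\{t:\ t^p\le\frac{\sigma^2}{R^2n}\mathcal F(t)\Big\}.$$

We abbreviate $a_n=a_{n,1/2}$ and $m_n=na_n^2/\sigma^2$.

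**(4) Eigenvalue conditions.** The following are assumed only where stated.

- $(\mathrm E^>)$: $\inf_j\mu_{2j}/\mu_j>0$.
- $(\mathrm E^<)$: for some $C$ and $\nu^*>1$, we have $\mu_i\le C(j/i)^{\nu^*}\mu_j$ whenever $i\ge j$.

The first says that $\mathrm{Eigen}^>(\nu_*)$ of [4] holds for some $\nu_*$. The second follows from $\mathrm{Eigen}^<(\nu^*)$ of [4] with $\nu^*>1$.

**(5) Individual lower bounds.** As in (1.1), estimators may depend on $\nu$ and the model parameters. A positive sequence $(u_n)$ is a *recurrent lower bound* if, for every sequence of estimators, some $\mathbb P\in\mathcal M$ satisfies

$$\limsup_{n\to\infty}\mathbb P(\ell_n\ge u_n)>0.$$

It is a *persistent lower bound* if the same holds with $\liminf$. It is a recurrent or persistent *rate* if some positive multiple of it is such a bound.

For $s=\frac12$, let $v_{\rm rec}$ and $v_{\rm per}$ be the suprema of the $v>0$ for which $(va_n^2)$ is a recurrent, respectively persistent, lower bound. Throughout, $\sup\emptyset=0$.

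## 3. Main results

The first two theorems concern the $L^2(\nu)$ norm and need no eigenvalue condition.

**Theorem 3.1 (Zero–one law).** *If $(\mathrm E^>)$ holds, then $v_{\rm rec}=0$. Otherwise $v_{\rm rec}=1$.*

**Theorem 3.2 (Persistent constant).** *For $v>0$, define*

$$N_d(v)=\min\{n:\ d\,n^{-2/d}\le v\,m_n\},\qquad S(v)=\sum_{d\ge1}\frac1{\mu_d^{p}\,N_d(v)}.$$

*Then $v_{\rm per}=\sup\{v>0:S(v)<\infty\}$.*

**Corollary 3.3.** *The sequence $(a_n^2)$ is a persistent rate in $L^2(\nu)$ if and only if*

$$\sum_j\frac{\mu_{Cj}}{j\,\mu_j}<\infty\ \text{ for some integer }C,\qquad\text{and}\qquad\liminf_j\mu_j^{1/j}>0. \tag{3.1}$$

*Moreover, the constants take the following values.*

| Spectrum | $v_{\rm rec}$ | $v_{\rm per}$ |
|---|---|---|
| any spectrum satisfying $(\mathrm E^>)$ | $0$ | $0$ |
| $\mu_j\asymp j^{-c\log\log j}$, $c>0$ | $1$ | $e^{-1/(c(2r+1))}$ |
| $\log(1/\mu_j)\sim cj^\alpha$, $0<\alpha<1$ | $1$ | $1$ |
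| $\mu_j^{1/j}\to\rho\in(0,1)$ | $1$ | $\rho^{4r+2}$ |
| $\liminf_j\mu_j^{1/j}=0$ | $1$ | $0$ |

In the setting of [4], no single target forces the minimax rate. The next theorem says exactly which rates can be forced.

**Theorem 3.4 (All individual rates).** *Assume $(\mathrm E^>)$, let $s\in[0,\frac12]$, and let $(u_n)$ be a positive sequence.*

*(i) It is a recurrent rate if and only if $\liminf_nu_n/a_{n,s}^2=0$. One sequence of estimators satisfies $\ell_n/a_{n,s}^2\to0$ in probability under every $\mathbb P\in\mathcal M$.*

*(ii) Assume also $(\mathrm E^<)$, and put $Q_d=\inf\{n:nu_n\ge d\mu_d^{2s-1}\}\in\mathbb N\cup\{\infty\}$. Then $(u_n)$ is a persistent rate if and only if*

$$\sum_{d\ge1}\frac1{\mu_d^p\,Q_d}<\infty. \tag{3.2}$$

*If the series diverges, every spectral method of [4] with qualification greater than $r+s$ has a deterministic parameter sequence for which, under each $\mathbb P\in\mathcal M$, $\ell_n/u_n\to0$ in probability along a subsequence.*

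For polynomial spectra, part (i) is the kernel counterpart of the results in [1, 6].

**Corollary 3.5.** *Let $u_n=a_{n,s}^2(\log n)^{-\gamma}$ for $n\ge2$, where $\gamma>0$. For $b>1$, put*

$$\gamma(b)=\frac{1+b(1-2s)}{1+b(2r+1)}.$$

*(a) If $\mu_j\asymp j^{-b}$, then $(u_n)$ is a persistent rate if and only if $\gamma>\gamma(b)$.*

*(b) Let $1<b'<b$ and $\gamma(b)\le\gamma_0<\gamma(b')$. There is a spectrum with $2^{-b}\le\mu_{2j}/\mu_j\le2^{-b'}$ and $\mu_j=j^{-b+o(1)}$ for which $(u_n)$ is a persistent rate if and only if $\gamma>\gamma_0$.*

**Remark.** We prove the lower bounds in a stronger form. The noise is Gaussian, and the target is drawn from a distribution on $\Omega(r,R)$ that does not depend on the estimators. For almost every target and almost every data sequence, the bound holds for all large $n$ in the persistent case, and eventually along a deterministic subsequence in the recurrent case.

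## 4. Discussion

**The Gaussian kernel.** Exponential decay is excluded in [4], where the Gaussian kernel is mentioned as an unresolved case. Take $k(x,y)=e^{-|x-y|^2/2}$ and a standard normal marginal on $\mathbb R^D$. The eigenvalues are $(1-\rho)^D\rho^{i_1+\dots+i_D}$ with $i_1,\dots,i_D\ge0$ and $\rho=(3-\sqrt5)/2$ [13, §4.3.1]. Hence $v_{\rm per}=\rho^{4r+2}$ for $D=1$, and $v_{\rm per}=1$ for $D\ge2$.

For a marginal on $\mathbb R$ with compact, infinite support, expanding $e^{xy}$ gives $\mu_j^{1/j}\to0$, so $v_{\rm per}=0$. In all three cases $v_{\rm rec}=1$.

**Two obstructions.** The first condition in (3.1) arises because one target must share its finite source norm among all scales.

The second arises because estimators at different sample sizes can make different guesses about the target. There are about $n$ sample sizes near $n$. With $d$ relevant coefficients, the best of $n$ guesses reduces the squared error by the factor $n^{-2/d}$. This is superefficiency in the manner of Hodges (see [14]), and we obtain its sharp form from the binning idea of Wyner and Ziv [15]. The construction limits what a lower bound can assert. It is not a practical method, since the favourable sample sizes depend on the unknown distribution.

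**Scope.** The exact constants concern $L^2(\nu)$. Stronger norms are treated only under $(\mathrm E^>)$.

## 5. Proofs

Constants may depend on the spectrum and the model parameters. Put

$$q=2r+2s,\qquad w_j=\mu_j^{2s-1}=\mu_j^{q-p},\qquad V_j=jw_j,\qquad n_j=\frac{\sigma^2j}{R^2\mu_j^p}.$$

The sequence $(w_j)$ is nondecreasing, and $\|\sum_j\theta_je_j\|_s^2=\sum_jw_j\theta_j^2$. For a fixed target $f=\sum_j\theta_je_j$,

$$t_d:=\sum_{j>d}w_j\theta_j^2\le\mu_{d+1}^q\sum_{j>d}\theta_j^2\mu_j^{-p}=o(\mu_{d+1}^q). \tag{5.1}$$

### 5.1. Preliminaries

**Lemma 5.1.**

1. *We have $m_n=\max_j\min(j,\,nR^2\mu_j^p/\sigma^2)$. Thus $m_n$ is nondecreasing and tends to infinity, while $m_n/n$ is nonincreasing and tends to zero.*
2. *An integer $j\ge1$ satisfies $j\le m_n$ if and only if $n\ge n_j$. In that case $\mu_j\ge\lambda_n$, and otherwise $\mu_j\le\lambda_n$.*
3. *With $\rho=\liminf_j\mu_j^{1/j}$, we have $\limsup_n(\log n)/m_n=p\log(1/\rho)$.*
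4. *Assume $(\mathrm E^>)$, fix an integer $i\ge1$, and let $d=\lfloor m_n/i\rfloor$. For large $n$, we have $\sigma^2V_d/n\le a_{n,s}^2/i$ and $V_d/n\asymp\mu_d^q\asymp a_{n,s}^2$, with constants depending on $i$.*

*Proof.* For $t,u>0$, the inequality $t^p\le u\mathcal F(t)$ holds exactly when $t^p\le\min(\mu_j^p,uj)$ for some $j$. This gives 1. Point 2 follows from 1, the monotonicity of $\mu_j$, and the identity $m_n=nR^2\lambda_n^p/\sigma^2$.

For 3, note that $n<n_{\lfloor m_n\rfloor+1}$, and that $n=\lceil n_j\rceil-1$ satisfies $m_n<j$. The limit superior therefore equals $\limsup_j(\log n_j)/j$.

For 4, use $\mu_d\ge\lambda_n\ge\mu_{i(d+1)}\gtrsim\mu_d$ and $a_{n,s}^2=\lambda_n^{2s-1}\sigma^2m_n/n$. ∎

**Lemma 5.2 (Least squares).** *Let $n,d\to\infty$ with $d\le m_n$. Let $\tilde\theta\in\mathbb R^d$ be the least squares coefficients on $e_1,\dots,e_d$. Under every $\mathbb P\in\mathcal M$,*

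$$|\tilde\theta-\theta_{\le d}|^2\le(1+o_{\mathbb P}(1))\,\sigma^2d/n.$$

*Proof.* Write $e=(e_1,\dots,e_d)^\top$. Since $|e|^2\le1/\mu_d$, we have $\mathbb E|e(X)|^4\le d/\mu_d$. By Lemma 5.1, $d/(n\mu_d)\le R^2\mu_d^{2r}/\sigma^2\to0$. Hence $\hat\Sigma=n^{-1}\sum_ie(X_i)e(X_i)^\top$ satisfies $\mathbb E\|\hat\Sigma-I\|_{\rm HS}^2\to0$.

When $\hat\Sigma$ is invertible, $\tilde\theta-\theta_{\le d}=\hat\Sigma^{-1}\bar\xi$. Here $\bar\xi$ is the average of the centred vectors $\xi_i=(\varepsilon_i+f_{>d}(X_i))e(X_i)$, with $f_{>d}=\sum_{j>d}\theta_je_j$.

Since $\|f_{>d}\|_\infty\le R\mu_d^r$, we have $\operatorname{Cov}\xi_1\preceq(\sigma^2+o(1))I$ and $\mathbb E|\xi_1|^4\lesssim d/\mu_d$. Thus $\mathbb E|\bar\xi|^2\le(\sigma^2+o(1))d/n$, and

$$\operatorname{Var}|\bar\xi|^2\le n^{-3}\mathbb E|\xi_1|^4+2n^{-2}\|\operatorname{Cov}\xi_1\|_{\rm HS}^2=O(d/n^2).$$

Chebyshev's inequality completes the proof. ∎

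Both halves of Theorem 3.2 use the following notation. Fix $v>0$, and write $N_d=N_d(v)$ and $h_n(d)=dn^{-2/d}$. The quantity $h_n(d)$ increases with $d$ and decreases with $n$. Consequently $N_d$ is finite, nondecreasing and unbounded, and $n\ge N_d$ is equivalent to $h_n(d)\le vm_n$.

For large $n$, put $d(n)=\max\{d:N_d\le n\}$. Then

$$h_n(d(n))\le vm_n<h_n(d(n)+1)\le d(n)+1. \tag{5.2}$$

We group sample sizes using the grid $G_k=\lceil e^{\sqrt k}\rceil$. It satisfies $G_{k+1}-G_k\sim G_k/(2\log G_k)$. By Lemma 5.1, $a_n\sim a_{G_k}$ uniformly for $G_{k-1}\le n\le G_{k+1}$.

### 5.2. Proof of the upper bounds

*Proof of the upper bounds in Theorems 3.1 and 3.4(i).* For $s=\frac12$, use least squares with $d=\lfloor m_n\rfloor$. Lemma 5.2 and (5.1) give $\ell_n\le(1+o_{\mathbb P}(1))a_n^2$. Hence $v_{\rm rec}\le1$.

Now assume $(\mathrm E^>)$ and let $s$ be arbitrary. For $i\le m_n$, let $\hat f^{(i)}$ be the least squares estimator with $d=\lfloor m_n/i\rfloor$. For fixed $i$, Lemmas 5.1 and 5.2 together with (5.1) give

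$$\mathbb P\big(\|\hat f^{(i)}-f\|_s\le\sqrt{2/i}\;a_{n,s}\big)\to1.$$

Following Lepskii [11], select the largest $i$ such that $\|\hat f^{(i)}-\hat f^{(l)}\|_s\le2\sqrt{2/l}\,a_{n,s}$ for all $l\le i$. For each fixed $l$, with probability tending to one, the selected index is at least $l$ and the error is at most $3\sqrt{2/l}\,a_{n,s}$. Thus $\ell_n/a_{n,s}^2\to0$ in probability. This proves $v_{\rm rec}=0$ and the necessity in Theorem 3.4(i). ∎

The next lemma is a form of Wyner–Ziv binning. Its essential feature is that the good index $t$ does not depend on the realization of $Y$.

**Lemma 5.3 (Binning).** *There is a sequence $\epsilon_d\to0$ with the following property. For every finite nonempty $\Gamma\subset\mathbb R^d$ and integer $T\ge1$, there are maps $D_1,\dots,D_T:\Gamma\to\mathbb R^d$ such that, for every $\theta\in\Gamma$ and every random element $Y$ of $\Gamma$, some $t$ satisfies*

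$$\mathbb P\Big(|D_t(Y)-\theta|^2>\Big(\frac{\log(2|\Gamma|)}T\Big)^{2/d}+\epsilon_d\Big)\le\mathbb P(|Y-\theta|>1)+\epsilon_d.$$

*Proof.* Fix $0<\epsilon<1/10$. It suffices to prove the claim with $8\epsilon$ in place of $\epsilon_d$, for all $d$ exceeding a threshold that depends only on $\epsilon$.

Let $w=(\log(2|\Gamma|)/T)^{2/d}+2\epsilon$. If $w\ge1-\epsilon$, the identity map works. Otherwise put $z=w/(1-w)\le1/\epsilon$.

Take $T$ independent homogeneous Poisson processes in $\mathbb R^d$. Choose their intensity so that a ball of squared radius $(1+\epsilon)(1+z)$ contains on average $\epsilon$ points. Set

$$D_t(y)=wy+(1-w)c_t(y),$$

where $c_t(y)$ is the point of process $t$ nearest to $y$.

Let $A_t(\theta)$ be the event that process $t$ has exactly one point $c$ within distance $\sqrt z$ of $\theta$. Its probability $\alpha$ is at least $\frac\epsilon2(w/(1+\epsilon))^{d/2}$. Since $w/(w-2\epsilon)\ge1/(1-2\epsilon)$,

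$$T\alpha\ge\frac\epsilon2(1-\epsilon)^{-d/2}\log(2|\Gamma|). \tag{5.3}$$

Fix $y\in\Gamma$ with $|y-\theta|\le1$ and condition on $A_t(\theta)$. The point $c$ is uniform in its ball, so $\mathbb E\langle c-\theta,y-\theta\rangle^2\le z/d$. For large $d$, this inner product has modulus at most $\epsilon/2$ with probability at least $1-\epsilon$. In that case

$$|y-c|^2\le(1+\epsilon)(1+z),\qquad|wy+(1-w)c-\theta|^2\le w^2+(1-w)^2z+\epsilon=w+\epsilon.$$

With conditional probability at least $1-\epsilon$, no other point lies within squared distance $(1+\epsilon)(1+z)$ of $y$. Therefore the event

$$A_t(\theta,y)=A_t(\theta)\cap\{|D_t(y)-\theta|^2>w+\epsilon\}$$

has probability at most $2\epsilon\alpha$.

By Chernoff's bounds, at least $T\alpha/2$ of the events $A_t(\theta)$ occur and at most $4\epsilon T\alpha$ of the events $A_t(\theta,y)$ occur, except with probability at most $2e^{-2\epsilon T\alpha/3}$. By (5.3) and a union bound, for large $d$ some realization satisfies both statements for all such pairs $(\theta,y)$.

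Fix this realization. For each $y$ with $|y-\theta|\le1$, a fraction at most $8\epsilon$ of the indices $t$ for which $A_t(\theta)$ occurs have $|D_t(y)-\theta|^2>w+\epsilon$. Averaging over the law of $Y$ gives the required index. ∎

*Proof of the upper bound in Theorem 3.2.* Assume $S(v)=\infty$ and fix $\eta>0$. We show that $v_{\rm per}\le(1+\eta)v$.

*Step 1: the estimators.* For large $k$, put

$$L=G_k,\qquad T=G_{k+1}-G_k,\qquad d=d_k=\min(d(L),\lfloor m_L\rfloor),\qquad\Delta^2=(1+\eta)\sigma^2d/L.$$

Let $\Gamma$ be a $(1/L)$-net of the ball of radius $R+1$ in $\mathbb R^d$, with $\log(2|\Gamma|)=O(d\log L)$. Compute $\tilde\theta$ from the first $L$ observations, and let $Y$ be a nearest point of $\Gamma$. Apply Lemma 5.3 with $\Delta$ as the unit of length. At sample size $L+t$, for $1\le t\le T$, use the estimator with coefficient vector $D_t(Y)$.

Fix $\mathbb P\in\mathcal M$, and let $\theta'\in\Gamma$ be nearest to $\theta_{\le d}$. Since $\Delta\to0$ and $1/L=o(\Delta)$, Lemma 5.2 gives $\mathbb P(|Y-\theta'|>\Delta)\to0$. Moreover,

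$$\Big(\frac{\log(2|\Gamma|)}T\Big)^{2/d}\le\Big(\frac{Cd\log^2L}L\Big)^{2/d}=(1+o(1))(L^{-2/d})^{1-o(1)}=L^{-2/d}+o(1).$$

We have $h_L(d)\le vm_L$ and $d\le m_L$. Hence there is a deterministic $n\in(G_k,G_{k+1}]$ at which, with probability tending to one,

$$\ell_n\le\Delta^2(L^{-2/d}+o(1))+t_d\le\big((1+\eta)v+o(1)\big)a_L^2+t_{d_k}.$$

As $a_n\sim a_L$, it remains to prove that $\liminf_kt_{d_k}/a_{G_k}^2=0$.

*Step 2: the bias cannot always be large.* Suppose that $t_{d_k}\ge ca_{G_k}^2$ for all large $k$, with $c>0$. By (5.1), $t_{\lfloor m_L\rfloor}=o(a_L^2)$. Thus $d_k=d(G_k)\le m_{G_k}$ eventually. We draw two consequences for large $j$.

First, let $L$ be the first grid point with $L\ge N_j$. Then $L\le2N_j$ and $j\le d(L)\le m_L$, so

$$t_j\ge ca_L^2\ge\frac{c\sigma^2j}{2N_j}. \tag{5.4}$$

Second, let $L$ be the first grid point with $vm_L\ge j$. Then $d(L)\ge j$ by (5.2), and $m_L<2j/v$. For an integer $K\ge\max(2,2/v)$, Lemma 5.1 gives

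$$R^2\mu_{Kj}^p\le a_L^2\le t_j/c=o(\mu_j^p).$$

Thus $\mu_{Kj}/\mu_j\to0$. It follows that $\mu_i/\mu_j\lesssim j/i$ for $i\ge j$, and so $\sum_{j<i}(j\mu_j^p)^{-1}\lesssim\mu_i^{-p}$. Together with (5.4), this yields

$$S(v)\lesssim1+\sum_j\frac{t_j}{j\mu_j^p}=1+\sum_i\theta_i^2\sum_{j<i}\frac1{j\mu_j^p}\lesssim1+R^2,$$

a contradiction. ∎

*Proof of necessity in Theorem 3.4(ii).* We use the following bound from [5], restated as [4, Proposition 5.3]. Put $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$. Suppose that the target lies in $\Omega(r',R')$, the qualification is at least $r'+s$, $\lambda\in(0,1]$, and $n\ge64\lambda^{-1}\max(\mathcal N(\lambda),1)\log^2(8/\eta)$. Then the spectral estimator satisfies, with probability at least $1-\eta$,

$$\|\hat f^\lambda-f\|_s\le C\log(8/\eta)\,\lambda^s\Big(R'(\lambda^{r'}+n^{-1/2})+\frac M{n\lambda}+\sqrt{\frac{\sigma^2\mathcal N(\lambda)}{n\lambda}}\Big),$$

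where $C$ does not depend on $R',n,\lambda$ or $\eta$.

Take $\lambda=\mu_d$ with $d\to\infty$ and $d\le m_n$. Then $\mathcal N(\lambda)\lesssim d$ by $(\mathrm E^<)$, and $n\gtrsim d\lambda^{-p}$. For $r'\le r+\frac12$, the squared error is therefore $O_{\mathbb P}(R'^2\lambda^{2r'+2s}+V_d/n)$.

Choose $0<\delta<\min(r,\frac12)$ such that $r+s+\delta$ does not exceed the qualification. The estimator is linear in the responses. Apply the bound to $f-f_{>d}$ with the noise and $r'=r+\delta$, and to $f_{>d}$ without noise and with $r'=r-\delta$. This gives $\ell_n=O_{\mathbb P}(\tilde t_d+V_d/n)$, where

$$\tilde t_d=\mu_d^q\sum_j\theta_j^2\mu_j^{-p}\min\Big(\frac{\mu_d}{\mu_j},\frac{\mu_j}{\mu_d}\Big)^{2\delta}.$$

The sequence $\tilde t_d$ is nonincreasing, and it is $o(\mu_d^q)$ by dominated convergence. Exchanging sums and using $(\mathrm E^<)$ gives

$$\sum_d\frac{\tilde t_d}{d\mu_d^q}<\infty. \tag{5.5}$$

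Suppose the series (3.2) diverges, so that every $Q_d$ is finite. By $(\mathrm E^>)$ and the monotonicity of $Q_d$, the series $\sum_d(\mu_d^pQ_{Cd})^{-1}$ diverges for every integer $C$. Choose integers $C_d\uparrow\infty$ so slowly that $\sum_d(\mu_d^pQ'_d)^{-1}=\infty$, where $Q'_d=Q_{C_dd}$.

For $n$ in the range of $Q'$, let $d'$ be the largest index with $Q'_{d'}=n$. Use $\lambda=\mu_{d''}$, where $d''=\min(d',\lfloor m_n\rfloor)$. The parameter at other sample sizes is arbitrary.

Fix $\mathbb P\in\mathcal M$. Comparing the divergent series with (5.5) gives a subsequence of $d$ along which $\tilde t_d=o(V_d/Q'_d)$. Consider $n=Q'_d$ along it, so that $d'\ge d$.

If $d''=d'$, then $\tilde t_{d''}\le\tilde t_d=o(V_{d'}/n)$. Otherwise $\tilde t_{d''}=o(\mu_{d''}^q)=o(V_{d''}/n)$ by Lemma 5.1(4). In both cases $\ell_n=O_{\mathbb P}(V_{d'}/n)$. Finally, $nu_n\ge V_{C_{d'}d'}\ge C_{d'}V_{d'}$, so $\ell_n/u_n\to0$ in probability along this subsequence. ∎

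### 5.3. Proof of the lower bounds

As in [1, 7], we draw the target at random once and for all. To handle many sample sizes simultaneously, we add a volume argument from rate–distortion theory.

**Proposition 5.4.** *Let $\tau_j>0$ satisfy $\sum_j\tau_j^2\mu_j^{-p}<\infty$. Draw independent $\theta_j\sim N(0,\tau_j^2)$, and generate data with target $\sum_j\theta_je_j$ and $N(0,\sigma^2)$ noise.*

*Let $L_k$ be eventually strictly increasing integers, and let $J_k\subset\mathbb N$ be finite sets with*

$$|J_k|/\log k\to\infty,\qquad L_k\min_{j\in J_k}\tau_j^2\to\infty.$$

*For each $k$, let $\hat\theta^{k,1},\dots,\hat\theta^{k,T_k}$ be estimators based on the first $L_k$ observations. Then, almost surely,*

$$\min_{t\le T_k}\sum_{j\in J_k}(\hat\theta_j^{k,t}-\theta_j)^2\ge(1-o(1))\,\frac{\sigma^2|J_k|}{L_k}\,T_k^{-2/|J_k|}.$$

*Proof.* Fix $\epsilon\in(0,1)$, drop the index $k$, and put $d=|J|$. For large $k$, each $j\in J$ has $\mu_j^p\ge1/L$, because $\tau_j^2\lesssim\mu_j^p$. Hence $e_j^2\le L^{1/p}$ and $d\le L^{1/p}$. By Chernoff's bound,

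$$\sum_{i\le L}e_j(X_i)^2\le(1+\epsilon)L\quad\text{for all }j\in J, \tag{5.6}$$

except with probability at most $L\exp(-\epsilon^2L^{1-1/p}/3)$.

Condition on the first $L$ observations and on $(\theta_j)_{j\notin J}$. Then $\theta_J$ is Gaussian, with some mean $\bar\theta$ and precision matrix

$$P=\operatorname{diag}(\tau_j^{-2})_{j\in J}+\sigma^{-2}\sum_{i\le L}e_J(X_i)e_J(X_i)^\top.$$

On (5.6), Hadamard's inequality gives $\det P\le((1+2\epsilon)L/\sigma^2)^d$ for large $k$.

The variable $(\theta_J-\bar\theta)^\top P(\theta_J-\bar\theta)$ has the $\chi_d^2$ law, so it is smaller than $(1-\epsilon)d$ with probability at most $e^{-\epsilon^2d/4}$. Outside this ellipsoid, the conditional density is at most

$$\Big(\frac{e^{3\epsilon}L}{2\pi e\sigma^2}\Big)^{d/2}.$$

A ball of squared radius $x$ has volume at most $(2\pi ex/d)^{d/2}$. Take $x=e^{-4\epsilon}\sigma^2dL^{-1}T^{-2/d}$. The union of the $T$ balls of this size centred at the estimates then has conditional probability at most $e^{-\epsilon^2d/4}+e^{-\epsilon d/2}$.

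All the exceptional probabilities are summable in $k$. Apply the Borel–Cantelli lemma, and let $\epsilon\to0$ along a sequence. ∎

A centred Gaussian measure on a separable Hilbert space gives positive mass to every centred ball. The random target therefore lies in $\Omega(r,R)$ with positive probability. Conditioning on this event and applying Fubini's theorem, we obtain the conclusion almost surely for almost every fixed target in $\Omega(r,R)$. Below we apply this to the coefficients $\langle\hat f_n,e_j\rangle_{L^2(\nu)}$ of arbitrary estimators.

*Proof of the lower bound in Theorem 3.1.* Suppose $(\mathrm E^>)$ fails. Then $\liminf_j\mu_j/\mu_{\lceil vj\rceil}=0$ for every $v\in(0,1)$, since a positive lower bound could be iterated a bounded number of times to give $(\mathrm E^>)$.

For $k\ge2$, choose increasing integers $j_k\ge k$ with $n_{j_k}\ge2$ such that $d_k=\lceil(1-1/k)j_k\rceil$ satisfies $(\mu_{j_k}/\mu_{d_k})^p\le2^{-k}$. Put $L_k=\lceil n_{j_k}\rceil-1$, so that $m_{L_k}<j_k$. With $\tau_j^2=\sum_{k:\,d_k\ge j}k/L_k$, we have

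$$\sum_j\tau_j^2\mu_j^{-p}\le\sum_k\frac{kd_k}{L_k\mu_{d_k}^p}\lesssim\sum_kk2^{-k}<\infty.$$

Proposition 5.4 with $J_k=\{1,\dots,d_k\}$ and $T_k=1$ gives

$$\ell_{L_k}\ge(1-o(1))\sigma^2d_k/L_k\ge(1-o(1))a_{L_k}^2.\qquad∎$$

*Proof of the lower bound in Theorem 3.2.* Assume $S(v)<\infty$. Put $d=d(n)$ and $j=\lceil d/2\rceil$. The terms of $S(v)$ with indices from $j$ to $d$ sum to at least $j/(n\mu_j^p)$, which must tend to zero. Thus $n\ge n_j$ eventually, and so $m_n\ge d/2$. Now (5.2) gives $n^{2/(d+1)}\le4/v$. We have shown that, for large $n$,

$$\log n\lesssim d(n)\le2m_n. \tag{5.7}$$

Consequently $h_n(d')\sim h_n(d(n))$ whenever $d'\sim d(n)$. By (5.2), both are asymptotic to $vm_n$.

Choose $\omega_j\uparrow\infty$ so slowly that $\tau_j^2=\omega_j/N_j$ satisfies $\sum_j\tau_j^2\mu_j^{-p}<\infty$. Apply Proposition 5.4 to the estimators $\hat f_1,\dots,\hat f_{G_k}$, with

$$L_k=T_k=G_k,\qquad J_k=\{j:\sqrt{d(G_k)}<j\le d(G_k)\}.$$

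Its hypotheses hold because $G_k\tau_j^2\ge\omega_j$ on $J_k$, and $|J_k|\gtrsim\sqrt k$ by (5.7). Almost surely, uniformly for $G_{k-1}<n\le G_k$,

$$\ell_n\ge(1-o(1))\frac{\sigma^2}{G_k}h_{G_k}(|J_k|)=(v-o(1))a_n^2.$$

Hence $v_{\rm per}\ge v$. Together with Section 5.2, this proves the theorem. ∎

*Proof of sufficiency in Theorem 3.4.* (i) Suppose $\liminf_nu_n/a_{n,s}^2=0$. By Lemma 5.1(4), we can choose increasing $L_k$ such that $d_k=\lfloor2^{-k}m_{L_k}\rfloor\ge k$ and $V_{d_k}/L_k\ge ku_{L_k}$.

Put $\tau_j^2=\sum_{k:\,2d_k\ge j}k/L_k$. Since $L_k\mu_{2d_k}^p\ge\sigma^2m_{L_k}/R^2$, we have $\sum_j\tau_j^2\mu_j^{-p}\lesssim\sum_kk2^{-k}$. Proposition 5.4 with $J_k=\{d_k+1,\dots,2d_k\}$ and $T_k=1$ gives $\ell_{L_k}\ge(1-o(1))\sigma^2V_{d_k}/L_k$. Thus $\ell_{L_k}/u_{L_k}\to\infty$ almost surely.

(ii) Suppose (3.2) holds. Choose $\omega_j\uparrow\infty$ so slowly that

$$\tau_j^2=\omega_j\big(Q_j^{-1}+j^{-2}\mu_j^p\big)$$

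satisfies $\sum_j\tau_j^2\mu_j^{-p}<\infty$. For large $n$, let $d$ be the largest index with $Q_d\le n$ or $d^2\mu_d^{-p}\le n$.

By $(\mathrm E^>)$, $d$ grows at least as a positive power of $n$. Also $n\tau_j^2\ge\omega_j$ for $j\le d$, and $nu_n<V_{d+1}$. Apply Proposition 5.4 with $L_n=n$, $T_n=1$ and $J_n=\{j:d/2<j\le d\}$. Using $(\mathrm E^>)$ once more, we obtain almost surely, for all large $n$,

$$\ell_n\ge(1-o(1))\,w_{\lceil d/2\rceil}\frac{\sigma^2d}{2n}\ge c\,\frac{V_{d+1}}n\ge c\,u_n,$$

where $c>0$ does not depend on the estimators. ∎

### 5.4. Proof of the corollaries

*Proof of Corollary 3.3.* Since $h_n(d)\le d$, Lemma 5.1 gives

$$N_d(v)\le\lceil n_{\lceil d/v\rceil}\rceil. \tag{5.8}$$

Suppose $S(v)<\infty$. By (5.7) and Lemma 5.1(3), $\liminf_j\mu_j^{1/j}>0$. For an integer $C\ge1/v$, put $x_j=\mu_{Cj}/\mu_j\le1$. Then (5.8) gives $\sum_jx_j^p/j<\infty$. For an integer $l\ge p$,

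$$\frac{\mu_{C^lj}}{\mu_j}=\prod_{i=0}^{l-1}x_{C^ij}\le\sum_{i=0}^{l-1}x_{C^ij}^p.$$

Dividing by $j$ and summing proves (3.1), with $C^l$ in place of $C$.

Conversely, assume (3.1). Then $\log n\le Am_n$ for some $A$ and all large $n$. Take $v=e^{-2AC}/C$. For large $d$ and $n=N_d(v)$, we have $vm_n\ge de^{-2Am_n/d}$, which forces $m_n\ge Cd$. Thus $N_d(v)\ge n_{Cd}$, and $S(v)<\infty$.

It remains to verify the three middle rows of the table. If $\mu_j^{1/j}\to1$, then $\log n=o(m_n)$. The definition of $N_d(v)$ then gives $N_d(v)\ge n_{\lceil d/v'\rceil}$ for every $v'>v$ and large $d$. With (5.8), this yields

$$v_{\rm per}=\sup\Big\{v:\ \sum_j\frac1j\Big(\frac{\mu_{\lceil j/v\rceil}}{\mu_j}\Big)^p<\infty\Big\}.$$

In the second row, the terms are of order $j^{-1}(\log j)^{-cp\log(1/v)}$. In the third row, the series converges for every $v<1$.

In the fourth row, put $c=p\log(1/\rho)$, so that $m_n\sim(\log n)/c$. Then $\log N_d(v)\sim cyd$, where $y$ solves $vy=e^{-2cy}$. The terms of $S(v)$ are $\exp(cd(1-y+o(1)))$. The threshold $y=1$ corresponds to $v=e^{-2c}=\rho^{4r+2}$. ∎

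*Proof of Corollary 3.5.* Under both eigenvalue conditions, Lemma 5.1 gives

$$na_{n,s}^2\asymp V_{\lfloor m_n\rfloor},\qquad n\asymp n_{\lfloor m_n\rfloor},\qquad\log n\asymp\log m_n.$$

Hence $Q_d\asymp i\mu_i^{-p}$, where $i$ is determined up to a constant factor by $V_i\asymp V_d(\log d)^\gamma$. In particular, $d\lesssim i\lesssim d(\log d)^\gamma$.

If the spectrum decays with exponent $b$ between $d$ and $i$, then $(i/d)^{1+b(1-2s)}\asymp(\log d)^\gamma$. The $d$-th term of (3.2) is then of order

$$\frac1i\Big(\frac{\mu_i}{\mu_d}\Big)^p\asymp\frac1d(\log d)^{-\gamma/\gamma(b)}.$$

This proves (a).

For (b), put $h=\gamma_0/\gamma(b')\in(0,1)$. Let $\log\mu_j$ be continuous and piecewise linear in $\log j$. Give it slope $-b'$ on the blocks $[2^k,2^{k+1}]$ with $2^l\le k<2^l+2^{hl}$ for some $l$, and slope $-b$ elsewhere. Normalize so that $\sum_j\mu_j=1$. This spectrum is realized on $\mathbb N$ by $k(x,y)=\mathbf 1_{x=y}$ and $\nu(\{j\})=\mu_j$, and it has the stated decay properties.

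Since $\gamma(\cdot)$ is decreasing, block $k$ always contributes $O(k^{-\gamma/\gamma(b')})$ to (3.2). For all but $O(l)$ of the blocks with $2^l\le k<2^{l+1}$, the contribution has exact order $k^{-\gamma/\gamma(b')}$ or $k^{-\gamma/\gamma(b)}$, according to the slope of the block. The series therefore converges exactly when

$$\sum_l\Big(2^{l(h-\gamma/\gamma(b'))}+2^{l(1-\gamma/\gamma(b))}\Big)<\infty,$$

that is, when $\gamma>\gamma_0$. ∎
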